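\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\St}{\mathsf{States}}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pmS}[1]{\mathbf{pm}\sem{#1}}
\newcommand{\koS}[1]{\mathcal{K}\sem{#1}}
\newcommand{\ertS}[1]{\mathbf{ert}\sem{#1}}
\newcommand{\ploop}[2]{\mathtt{while}\,(#1)\,\{#2\}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\charfun}{\Phi_{g,C}}
\DeclareMathOperator{\lfp}{lfp}

\begin{document}

\title{One Series, Two Fixed Points: A Short Proof of Semantic Equivalence for Discrete Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Series, Two Fixed Points}
\institute{}
\maketitle

\begin{abstract}
The output of a probabilistic loop can be defined by a least fixed point over measure transformers, following Kozen, or by a least fixed point over measures, the loop's \emph{occupation measure}.
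Haase et al.\ showed that the two definitions agree on all discrete probabilistic programs.
Their proof passes through weakest pre-expectations and imports two duality theorems.
We prove the same theorem from the definitions, including nested loops, divergence, and inputs of infinite mass.
The proof is one structural induction, in which one elementary summation lemma solves both fixed point equations.
The lemma also gives short proofs of the accompanying results on expected runtimes and, for loops with loop-free bodies, on expected visits and exact posteriors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{probabilistic program} turns a measure on initial states into a measure on final states.
We consider discrete programs, whose state space is countable.
The only construct whose meaning takes some thought is the loop.

\paragraph{Two Meanings for One Loop.}
For $C=\ploop{\phi}{C_0}$, let $A$ be the map that restricts a measure to $\phi$ and then runs $C_0$, and let $B$ be the map that restricts a measure to $\neg\phi$.
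Kozen's semantics~\cite{Kozen81} and the occupation semantics of Haase et al.~\cite{Haase26} assign to an input $g$ the outputs
\[
  \koS{C}(g)=\bigl(\lfp T.\ B+T\circ A\bigr)(g),
  \qquad
  \pmS{C}(g)=B\bigl(\lfp\nu.\ g+A\nu\bigr).
  \tag{$\dagger$}\label{eq:loops}
\]
The unknown $T$ is an entire transformer, while $\nu$ is a single measure.
This is what makes the second definition suitable for invariant synthesis.

\paragraph{Our Goal: Equivalence from the Definitions.}
The soundness of that synthesis method, and of later ones~\cite{Ma26,Yang26}, rests on the following theorem.
\begin{quote}
  \textbf{Semantic equivalence}~\cite[Theorem~2]{Haase26}\textbf{:}
  Every program $C$ of the discrete language pGCL satisfies $\pmS{C}=\koS{C}$.
\end{quote}
The proof in~\cite{Haase26} introduces a third semantics, weakest pre-expectations.
It then cites one theorem saying that $\mathcal K$ is dual to it~\cite{Kozen85}, and another saying that $\mathbf{pm}$ is dual to it~\cite[Theorem~4.5]{Zhang24}.
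All reasoning about loops takes place inside these two theorems.
We use neither of them, nor any fixed point theorem.

\paragraph{One Series Suffices.}
If a map $F$ commutes with countable sums, the least nonnegative solution of $x=b+Fx$ is $b+Fb+F^2b+\cdots$.
Both equations in~\eqref{eq:loops} have this form.
In particular, Kozen's higher-order equation needs no extra theory, because $T\mapsto T\circ A$ only re-indexes the values of $T$.
So the loop case is
\[
  \pmS{C}(g)~=~B\sum_{n\ge0}A^ng~=~\sum_{n\ge0}BA^ng~=~\koS{C}(g).
\]
Moreover, the map $\sum_nBA^n$ again commutes with countable sums.
The calculation thus returns the one property it consumes, and it can be repeated for an enclosing loop.

\paragraph{Contributions.}
The statements below are those of~\cite{Haase26}, and the series is classical (see Section~\ref{sec:related}).
What we offer is a shorter route to them:
\begin{enumerate}
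  \item We prove semantic equivalence, together with the existence of both fixed points, in a single induction (Lemma~\ref{lem:series} and Theorem~\ref{thm:main}).
  \item We read off from the same series the connections to expected runtimes and, for loop-free bodies, to expected visits (Theorems~\ref{thm:om} and~\ref{thm:ert}).
  \item We prove the rule for exact posteriors of loops with loop-free bodies without reference to runtimes or termination (Theorem~\ref{thm:exact}).
\end{enumerate}

\paragraph{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:syntax} fix notation and definitions.
Section~\ref{sec:equiv} proves the main theorem.
Sections~\ref{sec:visits} and~\ref{sec:invariants} treat the accompanying results, which the main proof does not use.
Section~\ref{sec:related} compares with earlier work, and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries}
\label{sec:prelim}

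We compute in $[0,\infty]$ with $0\cdot\infty=0$.
A countable sum is the supremum of its finite partial sums.
Such sums may be reordered and regrouped, and multiplication distributes over them.
For any set $X$, sums, scalar multiples and the order on $[0,\infty]^X$ are pointwise.

\begin{definition}[$\sigma$-Linear Map]
A map $F\colon[0,\infty]^X\to[0,\infty]^X$ is \emph{$\sigma$-linear} if
$F\bigl(\sum_i a_ix_i\bigr)=\sum_i a_iFx_i$
for all finite or countably infinite families of scalars $a_i\in[0,\infty]$ and functions $x_i\in[0,\infty]^X$.
\end{definition}
We use three immediate facts.
\begin{description}
  \item[(F1)] For countable $X$, every \emph{matrix map} $(Fx)(t)=\sum_s x(s)\,m(s,t)$ with $m\ge0$ is $\sigma$-linear. (Exchange the two sums.)
  \item[(F2)] Compositions and countable sums of $\sigma$-linear maps are $\sigma$-linear. (Apply the definition twice, or exchange the two sums, respectively.)
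  \item[(F3)] Every $\sigma$-linear map is monotone. (If $x\le y$, then $y=x+z$ for some $z$.)
\end{description}

\section{Syntax and Semantics of Probabilistic Programs}
\label{sec:syntax}

The definitions are those of~\cite{Haase26}.
A \emph{state} gives a value in $\mathbb N$ to each of finitely many variables, and $s[x/n]$ is the state $s$ with $x$ reset to $n$.
The set $\St$ of states is countable, and its \emph{measures} are the elements of $\Meas=[0,\infty]^{\St}$.
We write $\abs{g}=\sum_sg(s)$ for the mass of $g$, $\delta_s$ for the unit mass at $s$, and $[\phi]$ for the indicator of a predicate $\phi$.

\begin{definition}[pGCL and its Two Semantics]
\label{def:sem}
Programs are built from the constructs in the left column below and from loops $\ploop{\phi}{C_0}$.
Here $E$ maps states to $\mathbb N$, $\mu$ maps states to probability distributions on $\mathbb N$, $p\in[0,1]$, and $\phi\subseteq\St$.
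The maps $\pmS{C},\koS{C}\colon\Meas\to\Meas$ both obey these rules:
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}l@{\qquad}l@{}}
\toprule
$C$ & $\sem{C}(g)$\\
\midrule
$\mathtt{skip}$ & $g$\\
$\mathtt{diverge}$ & $0$\\
$x:=E$ & $\sum_s g(s)\,\delta_{s[x/E(s)]}$\\
$x:\approx\mu$ & $\sum_s g(s)\sum_n\mu(s)(n)\,\delta_{s[x/n]}$\\
$\{C_1\}\,[p]\,\{C_2\}$ & $\sem{C_1}(p\cdot g)+\sem{C_2}((1-p)\cdot g)$\\
$C_1;C_2$ & $\sem{C_2}(\sem{C_1}(g))$\\
$\mathtt{if}\,(\phi)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ & $\sem{C_1}([\phi]\cdot g)+\sem{C_2}([\neg\phi]\cdot g)$\\
\bottomrule
\end{tabular}
\end{center}
For $C=\ploop{\phi}{C_0}$, put $\charfun(\nu)=g+\pmS{C_0}([\phi]\cdot\nu)$ and
\begin{align*}
  \pmS{C}(g)&~=~[\neg\phi]\cdot\lfp\charfun,\\
  \koS{C}&~=~\lfp T.\ \lambda\nu.\ [\neg\phi]\cdot\nu+T\bigl(\koS{C_0}([\phi]\cdot\nu)\bigr),
\end{align*}
where $T$ ranges over all functions $\Meas\to\Meas$, ordered pointwise.
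\end{definition}
Programs without $\mathtt{while}$ and $\mathtt{diverge}$ are \emph{loop-free}.
We do not assume that the least fixed points exist; this will come out of the proof.

\section{Loop Semantics via One Series}

\subsection{Equivalence of the Two Semantics}
\label{sec:equiv}

\begin{lemma}[Geometric Series]
\label{lem:series}
Let $X$ be any set, let $F$ be $\sigma$-linear on $[0,\infty]^X$, and let $b\in[0,\infty]^X$.
Then $u=\sum_{n\ge0}F^nb$ satisfies $b+Fu=u$, and $u\le y$ whenever $b+Fy\le y$.
In particular, $u=\lfp x.\ b+Fx$.
\end{lemma}
\begin{proof}
We have $b+Fu=b+\sum_{n\ge0}F^{n+1}b=u$.
If $b+Fy\le y$, then applying $F^n$ gives $F^nb+F^{n+1}y\le F^ny$ by (F3).
Hence
\[
  y~\ge~b+Fy~\ge~b+Fb+F^2y~\ge~\cdots,
\]
so $y$ dominates every partial sum of $u$.
\qed
\end{proof}

\begin{theorem}[Semantic Equivalence]
\label{thm:main}
For every pGCL program $C$, the maps $\pmS{C}$ and $\koS{C}$ are well defined, equal, and $\sigma$-linear.
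\end{theorem}
\begin{proof}
We use induction on $C$.
Each of the four atomic statements denotes the same matrix map in both semantics.
Choice, sequencing and branching are defined in both by the same sums and compositions of the subprograms' maps and diagonal matrix maps.
So (F1) and (F2) settle all cases but the loop.

Let $C=\ploop{\phi}{C_0}$.
By the induction hypothesis we may put
\[
  A\nu~=~\pmS{C_0}([\phi]\cdot\nu)~=~\koS{C_0}([\phi]\cdot\nu),
  \qquad
  B\nu~=~[\neg\phi]\cdot\nu,
\]
and both maps are $\sigma$-linear.
Lemma~\ref{lem:series} with $F=A$ and $b=g$ gives
\begin{equation}
  \lfp\charfun~=~\sum_{n\ge0}A^ng.
  \label{eq:series}
\end{equation}
Next, regard a function $T\colon\Meas\to\Meas$ as an element of $[0,\infty]^{\Meas\times\St}$.
The map $F\colon T\mapsto T\circ A$ is $\sigma$-linear, since $(FT)(\nu,s)=T(A\nu,s)$.
Lemma~\ref{lem:series} with this $F$ and $b=B$ gives
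\[
  \koS{C}~=~\lfp T.\ B+T\circ A~=~\sum_{n\ge0}B\circ A^n,
\]
which is $\sigma$-linear by (F2).
Applying $B$ to~\eqref{eq:series} now yields
$\pmS{C}(g)=\sum_nBA^ng=\koS{C}(g)$.
\qed
\end{proof}

No subtraction or finiteness assumption occurs in this proof, so it covers measures that take the value $\infty$.
From now on, $A$ and $B$ denote the two maps above for the loop under discussion.

\begin{example}
Consider the geometric loop $\ploop{x=1}{\{c:=c+1\}\,[1/2]\,\{x:=0\}}$ of~\cite{Haase26}, with states written $(x,c)$ and input $g=\delta_{(1,0)}$.
For $n\ge1$ we have $A^ng=2^{-n}(\delta_{(1,n)}+\delta_{(0,n-1)})$.
The occupation semantics adds up the measures $A^ng$ and then discards the states with $x=1$.
Kozen's semantics discards first and then adds.
Both return $\sum_{n\ge1}2^{-n}\delta_{(0,n-1)}$.
\end{example}

\begin{remark}[Finite Sums Are Not Enough]
The induction hypothesis cannot be weakened to monotonicity and ordinary linearity.
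Take the state space $\mathbb N\cup\{e\}$ with guard $\mathbb N$, and let
\[
  A\nu~=~\sum_{k\in\mathbb N}\nu(k)\,\delta_{k+1}
  ~+~[\nu\text{ has infinite support}]\cdot\infty\cdot\delta_e.
\]
This map is monotone and preserves finite linear combinations.
Kozen's fixed point is still $\sum_nBA^n$, which sends $\delta_0$ to $0$.
But the only solution of $\nu=\delta_0+A\nu$ equals $1$ on $\mathbb N$ and $\infty$ at the exit state $e$.
\end{remark}

\subsection{Expected Visits and Expected Runtimes}
\label{sec:visits}

We next derive Theorems~3 and~4 of~\cite{Haase26} from~\eqref{eq:series}.
Fix $C=\ploop{\phi}{C_0}$.
Since $g=\sum_sg(s)\,\delta_s$, the $\sigma$-linearity of $A$ gives
\begin{equation}
  Ag~=~\sum_sg(s)\,A\delta_s.
  \label{eq:matrix}
\end{equation}

\begin{lemma}[Conservation of Mass]
\label{lem:mass}
If $D$ is loop-free, then $\abs{\pmS{D}(g)}=\abs{g}$ for all $g\in\Meas$.
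\end{lemma}
\begin{proof}
We use induction on $D$.
The matrices of $\mathtt{skip}$ and of the two assignments have row sums $1$.
Choice and branching split $g$ into two summands and add the results.
Sequencing composes two maps that preserve mass.
\qed
\end{proof}

For loop-free $C_0$, we therefore get a Markov chain on $\St\cup\{\downarrow\}$ as follows.
From a state $s\models\phi$ it moves according to $\pmS{C_0}(\delta_s)$, and from anywhere else it moves to $\downarrow$.
Let $\mathrm{Pr}^{s}$ be the law of its path $\pi_0\pi_1\ldots$ started at $s$, and let $\mathrm{Pr}^g=\sum_sg(s)\,\mathrm{Pr}^s$.
The \emph{occupation measure} $\mathrm{OM}^g(t)$ is the integral of the visit count $\sum_n[\pi_n=t]$ with respect to $\mathrm{Pr}^g$.

\begin{theorem}[Expected Visits]
\label{thm:om}
If $C_0$ is loop-free, then $(\lfp\charfun)(t)=\mathrm{OM}^g(t)$ for all $g\in\Meas$ and $t\in\St$.
\end{theorem}
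\begin{proof}
The transition probability between program states $s$ and $t$ is $(A\delta_s)(t)$, and $\downarrow$ is absorbing.
By~\eqref{eq:matrix} and induction on $n$, we get $\mathrm{Pr}^g(\pi_n=t)=(A^ng)(t)$.
Sum over $n$, using monotone convergence and~\eqref{eq:series}.
\qed
\end{proof}

For $f\in[0,\infty]^{\St}$, write $\langle g,f\rangle=\sum_sg(s)f(s)$ and
\[
  (Qf)(s)~=~[\phi](s)\cdot\langle\koS{C_0}(\delta_s),f\rangle~=~\langle A\delta_s,f\rangle.
\]
As in~\cite{Haase26}, the \emph{expected runtime} counts evaluations of the outermost guard and is given by $\ertS{C}=\lfp f.\ 1+Qf$.

\begin{theorem}[Expected Runtime]
\label{thm:ert}
For every body $C_0$ and all $g\in\Meas$, we have $\abs{\lfp\charfun}=\langle g,\ertS{C}\rangle$.
\end{theorem}
\begin{proof}
Since $Q$ is a matrix map, Lemma~\ref{lem:series} gives $\ertS{C}=\sum_nQ^n1$.
By~\eqref{eq:matrix}, $\langle g,Qf\rangle=\langle Ag,f\rangle$ for all $g$ and $f$.
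Hence $\langle g,\ertS{C}\rangle=\sum_n\langle A^ng,1\rangle=\abs{\lfp\charfun}$.
\qed
\end{proof}

\section{Loop Invariants and Exact Posteriors}
\label{sec:invariants}

A measure $I$ with $\charfun(I)\le I$ is called an \emph{occupation superinvariant}.
The following two proof rules are Theorems~5 and~6 of~\cite{Haase26}.
There, the second is derived through the expected runtime theorem and the fact that finite expected runtime implies almost sure termination.
It is enough to take masses on both sides of the fixed point equation.

\begin{theorem}[Upper Bounds and Exact Posteriors]
\label{thm:exact}
Let $C=\ploop{\phi}{C_0}$, and let $g,I\in\Meas$ satisfy $\charfun(I)\le I$.
Then $\pmS{C}(g)\le[\neg\phi]\cdot I$.
Equality holds if $C_0$ is loop-free, $\abs{I}<\infty$, and $\abs{[\neg\phi]\cdot I}=\abs{g}$.
\end{theorem}
\begin{proof}
Let $\nu=\lfp\charfun$.
Lemma~\ref{lem:series} gives $\nu\le I$, so $\pmS{C}(g)=B\nu\le BI$.
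Under the additional hypotheses, $\nu=g+A\nu$ and Lemma~\ref{lem:mass} give
\[
  \abs{B\nu}+\abs{[\phi]\cdot\nu}~=~\abs{\nu}~=~\abs{g}+\abs{[\phi]\cdot\nu}.
\]
Since $\abs{\nu}\le\abs{I}<\infty$, we may cancel to get $\abs{B\nu}=\abs{g}=\abs{BI}<\infty$.
Thus the nonnegative measure $BI-B\nu$ has mass $0$, and so it vanishes.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

Verification by expected numbers of visits goes back to Sharir, Pnueli and Hart~\cite{SPH84}, who model programs as Markov chains.
The compositional semantics $\mathbf{pm}$ and the theorems reproved here are due to Haase et al.~\cite{Haase26}.

\paragraph{Loops as Series.}
Lemma~\ref{lem:series} is classical.
It describes minimal nonnegative solutions in the potential theory of Markov chains, where repeated substitution is the standard proof~\cite{KSK76,Norris97}, and it is the identity $\lfp x.\ b+ax=a^*b$ of continuous semirings~\cite{Kuich97}.
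Kozen expresses loops by such a series in~\cite{Kozen85}.
Founding program semantics on countable sums rather than on order is the idea of Arbib and Manes~\cite{AM80}.
We claim none of these ideas.
Our point is that the lemma, stated for an arbitrary index set, solves both equations in~\eqref{eq:loops} and at the same time closes the induction on programs.

\paragraph{Other Routes to Semantic Equivalence.}
The duality proof of~\cite{Haase26} is the only earlier proof of this theorem that we know in print.
Ma et al.~\cite{Ma26} quote the theorem, and Yang et al.~\cite[Theorem~7]{Yang26} deduce a signed version from it.

The closest alternative to our proof can be assembled from Kleene iteration.
One shows that Kozen's semantics is $\omega$-continuous, that a loop denotes the supremum of its approximants, and that the semantics is linear.
These are three separate results in Klinkenberg et al.~\cite[Theorems~1, 2 and~4]{Klinkenberg20}.
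One then applies Kleene's theorem to $\charfun$, as Ma et al.\ do to obtain~\eqref{eq:series}, and compares the two sequences of approximants in a further induction on programs.
The underlying property is the same as ours, since $\sigma$-linearity amounts to linearity plus $\omega$-continuity.
The saving is that our proof needs no preparatory result about programs and never carries a property through a sequence of approximants.
A loop is a countable sum of compositions, so (F2) covers it just as it covers a conditional.

\paragraph{Exactness of Invariants.}
The mass balance in Theorem~\ref{thm:exact} is the usual conservation of flow, and we claim no priority for it.
For loop-free bodies, two recent papers extend the exactness rule in directions that we do not treat.
Yang et al.~\cite[Theorem~11]{Yang26} admit signed, absolutely summable fixed points.
Ma et al.~\cite[Theorem~6]{Ma26} handle all initial states at once, and show there that a superinvariant of finite mass meets the exit mass condition exactly when it is a fixed point.

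\section{Conclusion}
\label{sec:conclusion}

For discrete probabilistic programs, Kozen's semantics and the occupation semantics differ only in whether the restriction to exit states comes before or after a countable sum.
Carrying $\sigma$-linearity through one induction makes this a complete proof, with no duality theorem, fixed point theorem, or separate continuity argument.

\end{document}
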